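# Certifying the BIC Model with a Diverging Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Li and Leng (2009) proved that a BIC with penalty $C_n\log n$ per predictor is consistent in diverging dimension. We ask how much computation is needed to *prove* that a model minimizes their criterion. Consider a normal linear model with $n^{\kappa^*+o(1)}$ predictors, $0<\kappa^*<1$, at most half of them relevant. Assume strong signals, a correlation matrix with smallest eigenvalue at least $\kappa\in(0,1)$, and $C_n\to C>0$. As proofs we admit all branch-and-bound trees on the inclusion indicators, with sum-of-squares bounds of any level. If $C>2\kappa^*/\kappa$, a proof of polynomial size exists with probability tending to one. If $C<2\kappa^*/\kappa$, the smallest proof for a least favorable correlation matrix has size $\exp\{n^{\kappa^*-\kappa C/2+o_p(1)}\}$. The lower bound uses no complexity assumption. As consistency needs only $C>2\kappa^*$, there is a range of penalties in which the true model minimizes BIC and is easy to find, but can be very hard to certify in this way.

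KEY WORDS: Best Subset Selection; BIC; Branch-and-Bound; Diverging Number of Parameters; Sum-of-Squares

## 1. INTRODUCTION

Shrinkage methods are often recommended because minimizing BIC over all subsets is expensive. Exact solvers nevertheless exist, from leaps and bounds (Furnival and Wilson, 1974) to mixed integer optimization (Bertsimas et al., 2016; Hazimeh et al., 2022). They split the models into groups and discard each group by a convex lower bound. Increasingly strong bounds have been developed for this purpose (Pilanci et al., 2015; Dong et al., 2015; Atamtürk and Gómez, 2019). Bertsimas et al. (2016) observed that a solver often finds the best subset quickly and needs much longer to certify it.

Wang et al. (2009) studied a BIC with penalty $C_n\log n$, for about $n^{\kappa^*}$ predictors whose covariance has smallest eigenvalue at least $\kappa$. They assumed $C_n\to\infty$, and their inequalities (A.7)–(A.9) exclude overfitting as soon as $C_n$ stays above $2\kappa^*/\kappa$. For consistency, the factor $1/\kappa$ is unnecessary. A union bound over subsets gives the threshold $2\kappa^*$ (see Chen and Chen, 2008; Kim et al., 2012). Their argument has one advantage, however: it can be checked on the observed data without visiting the subsets. This raises a question. Is the factor $1/\kappa$ a defect of their proof, or is it the price of verifying the answer?

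Existing hardness results do not settle this. Those of Natarajan (1995), Foster et al. (2015) and Lin et al. (2026) concern worst-case inputs and rest on complexity assumptions. Zhang et al. (2014) allow normal errors, but study prediction with ill-conditioned designs, again conditionally. The work closest to ours in spirit is Ding et al. (2021), who obtain a subexponential tradeoff for certifying restricted isometry. Their matrices have more columns than rows, and their lower bound is for low-degree polynomial tests. In our setting the design has full rank, the model is correct, and the selection problem is statistically easy.

We show that $2\kappa^*/\kappa$ is the exact threshold for polynomial-size certification by branch-and-bound with sum-of-squares bounds, over normal designs with eigenvalue bound $\kappa$. Below the threshold we determine the exact exponent of the required work. For small $\kappa$ and a narrower range of penalties, the work remains superpolynomial even when all eigenvalues are below 2 and all correlations tend to zero. The upper bound is a short development of the inequality of Wang et al. (2009). The lower bounds are the main contribution. They turn the regression noise into a constraint satisfaction problem, to which we apply a theorem of Kothari et al. (2017).

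Section 2 states the results, Section 3 gives two examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. THE COST OF CERTIFYING BIC

### 2.1. The BIC Criterion and Its Certificates

Let $(Y_i,\boldsymbol X_i)$, $1\le i\le n$, be independent observations from
$$Y_i=\boldsymbol X_i^\top\beta_0+\varepsilon_i,\qquad \boldsymbol X_i\in\mathbb R^d. \tag{2.1}$$
The support of $\beta_0$ is $\mathcal S_T=\{1,\dots,d_0\}$, and the full model is $\mathcal S_F$. Write $\mathbb Y$ for the response vector, $\mathbb X$ for the design matrix, and $\mathrm{SSE}_{\mathcal S}$ for the residual sum of squares of model $\mathcal S$. With $t=C_n\log n$, define
$$\mathrm{BIC}_{\mathcal S}=\log(\mathrm{SSE}_{\mathcal S}/n)+|\mathcal S|\,t/n,\qquad \mathrm{BIC}^*=\min_{\mathcal S}\mathrm{BIC}_{\mathcal S}. \tag{2.2}$$
The best subset of size $m$ minimizes $\|\mathbb Y-\mathbb X\beta\|^2$ over $(u,\beta)$, subject to
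$$u_j^2=u_j,\qquad u_j\beta_j=\beta_j\quad(1\le j\le d),\qquad \textstyle\sum_ju_j=m. \tag{2.3}$$

A *node* adds to (2.3) some equations $u_j=0$ or $u_j=1$. Let $r\ge1$. A *level-$r$ pseudo-expectation* at the node is a linear functional $\tilde E$ on the polynomials in $(u,\beta)$ of degree at most $2r$, such that

- $\tilde E1=1$, and $\tilde Ep^2\ge0$ whenever $\deg p\le r$;
- $\tilde E(qp)=0$ whenever $q=0$ is an equation of the node and $\deg(qp)\le2r$.

The *bound* of the node is
$$\inf_{\tilde E}\ \log\big(\tilde E\|\mathbb Y-\mathbb X\beta\|^2/n\big)+mt/n,$$
with $\inf\emptyset=\infty$. This is the sum-of-squares relaxation (Lasserre, 2001), and it is a lower bound on the BIC of every model in the node. Level 1 already dominates the leaps and bounds rule. It also dominates the perspective relaxations, because $(\tilde E\beta_j)^2\le\tilde Eu_j\,\tilde E\beta_j^2$.

A *search* consists of a level $r$ and, for each $0\le m\le d$, a binary tree whose internal nodes branch on some $u_j$. These choices may depend on the data in any way. A search is a *certificate* if every leaf has bound at least $\mathrm{BIC}^*$. If it has $L$ leaves in total, its *work* is $Ld^r$. Let $W_n$ be the least work of a certificate.

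### 2.2. The Main Challenge

Let $\hat\beta^T\in\mathbb R^d$ be the least squares estimator under $\mathcal S_T$, and let $\hat{\mathcal E}$ be its residual vector. Put
$$\hat\Sigma=\mathbb X^\top\mathbb X/n,\qquad z=\mathbb X^\top\hat{\mathcal E}/\|\hat{\mathcal E}\|,$$
and write $\beta=\hat\beta^T+\|\hat{\mathcal E}\|\,b/n$. Then
$$\|\mathbb Y-\mathbb X\beta\|^2=\mathrm{SSE}_{\mathcal S_T}\{1-G(b)/n\},\qquad G(b)=2z^\top b-b^\top\hat\Sigma b. \tag{2.4}$$
Roughly, a certificate must show that $k$ irrelevant predictors cannot make $G$ exceed $kt$.

Replacing $\hat\Sigma$ by $\kappa I$ bounds the contribution of predictor $j$ by $z_j^2/\kappa$. This bound would be attained if the predictors with the largest scores also lay along a least favorable direction of $\hat\Sigma$. For most data sets they do not. To obtain a lower bound we must show that no small search can exclude this coincidence. The design has to be fixed before the errors are drawn, so we cannot arrange which predictors receive the largest scores.

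### 2.3. Technical Conditions

Let $\tau_{\min}$ denote the smallest eigenvalue.

(C1) $\boldsymbol X_i\sim N(0,\Sigma)$ with $\Sigma_{jj}=1$. The error $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $\boldsymbol X_i$, and $\sigma>0$ is fixed.

(C2) $\tau_{\min}(\Sigma)\ge\kappa$ for a fixed $\kappa\in(0,1)$.

(C3) $\log d/\log n\to\kappa^*\in(0,1)$, and $C_n\to C\in(0,\infty]$.

(C4) $dt/n\to0$, and $n\min_{j\le d_0}\beta_{0j}^2/(dt)\to\infty$.

These follow the conditions of Wang et al. (2009), except that the predictors are normal, the growth rate of $d$ is specified, and $C$ may be finite. The results depend on the exponent
$$\gamma=\kappa^*-\kappa C/2 .$$

### 2.4. An Upper Bound for All Designs

**Theorem 1.** *Assume (C1)–(C4).*

*(a) If $\gamma<0$, then $P\{W_n\le(d+1)^3\}\to1$.*

*(b) If $\gamma\ge0$, then $P(\log W_n\le n^\delta)\to1$ for every $\delta>\gamma$.*

*In both cases a search of level 1 suffices.*

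**Remark 1.** If $C>2\kappa^*$, then $\mathcal S_T$ is the unique minimizer of BIC with probability tending to one, whatever the value of $\kappa$. Lemma 1 includes a proof of this essentially known fact. The model is also easy to guess. By (C4), thresholding the full model estimator at $(d\log n/n)^{1/2}$ recovers $\mathcal S_T$ with probability tending to one.

### 2.5. Lower Bounds

**Theorem 2.** *Assume (C3), (C4), $d_0\le d/2$, $0<\kappa<1$ and $\gamma>0$. There is a sequence of correlation matrices satisfying (C2) for which the following holds under (C1). For every $0<\delta<\gamma$, with probability tending to one, every search with work at most $\exp(n^\delta)$ has a leaf whose bound is below $\mathrm{BIC}^*-n^{\delta-1}$. Consequently,*
$$\frac{\log\log W_n}{\log n}\to_p\ \kappa^*-\frac{\kappa C}{2}.$$

Thus no branching rule and no level of relaxation improves the exponent in Theorem 1. A search that stops early leaves a gap of at least $n^\delta$ on the usual scale $n\times\mathrm{BIC}$.

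**Remark 2.** Under (C3), certificates of polynomial work exist for every $\kappa$ and every design satisfying (C2) if and only if $C=\infty$. The assumption $C_n\to\infty$ is therefore unnecessary for consistency, but it is exactly what this form of tractability requires.

The largest eigenvalue in the construction for Theorem 2 diverges, as (C2) permits. The next theorem shows that the difficulty does not depend on this feature.

**Theorem 3.** *Assume (C3), (C4), $d_0\le d/2$ and $2\kappa^*<C<\kappa^*/(20\kappa)$. There is a sequence of correlation matrices, with eigenvalues in $[\kappa,2-\kappa]$ and off-diagonal entries $O(d^{-1/10})$, such that under (C1)*
$$P(\log W_n\ge c\,d^{1/10})\to1\quad\text{for some }c>0.$$

The range of $C$ is nonempty when $\kappa<1/40$. We have not optimized these constants.

## 3. EXAMPLES

The constructions are asymptotic, so we give analytic examples in place of simulations.

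*Example 1.* For the traditional BIC we have $C_n=1$. Under the conditions above, the results are as follows.

| Dimension exponent | Consistency guaranteed by Lemma 1 | Work for a least favorable design |
|---|---|---|
| $\kappa^*<\kappa/2$ | yes | polynomial |
| $\kappa/2<\kappa^*<1/2$ | yes | $\exp\{n^{\kappa^*-\kappa/2+o_p(1)}\}$ |
| $1/2<\kappa^*<1$ | no | $\exp\{n^{\kappa^*-\kappa/2+o_p(1)}\}$ |

For instance, take $d=n^{1/4}$ and $\kappa=0.3$. Then BIC is consistent, but certifying its choice can take work $\exp\{n^{0.1+o_p(1)}\}$.

*Example 2.* Let all correlations equal $1-\kappa$, as in the simulations of Wang et al. (2009). For $j>d_0$, the score $z_j$ is $\sqrt\kappa$ times a standard normal variable, plus an $O_p(1)$ term common to all $j$. Hence $\max_jz_j^2/\kappa\le\{2+o_p(1)\}\log d$. The proof of Theorem 1(a) then applies whenever $C>2\kappa^*$. Strong correlation alone therefore does not make certification hard.

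## 4. CONCLUDING REMARKS

First, the lower bounds hold for the searches defined in Section 2.1. They do not cover arbitrary algorithms, general cutting planes, or branching on linear forms. Second, Theorem 2 concerns a least favorable design, and Example 2 shows that other designs can be much easier. Third, when the eigenvalues lie in $[\kappa,2-\kappa]$ and $\kappa$ is small, Theorems 1 and 3 locate the threshold for $C$ only within a constant factor. Its exact value in that case is left open.

## APPENDIX

Since $d/n\to0$, the extreme singular value bounds for normal matrices (Davidson and Szarek, 2001) give, for every fixed $\alpha>0$,
$$P\{(1-\alpha)\Sigma\preceq\hat\Sigma\preceq(1+\alpha)\Sigma\}\to1. \tag{A.1}$$
We write $\hat\kappa=\tau_{\min}(\hat\Sigma)$. The letters $c$ and $K$ denote positive constants that may change from line to line.

### Appendix A. Proof of Theorem 1

The full model estimator $\tilde\beta$ satisfies $\|\tilde\beta-\beta_0\|^2=O_p(d/n)$. By (C4), $n\min_{j\le d_0}\tilde\beta_j^2/(dt)\to_p\infty$. If $\beta_j=0$, then
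$$\|\mathbb Y-\mathbb X\beta\|^2\ge\mathrm{SSE}_{\mathcal S_F}+n\hat\kappa\tilde\beta_j^2 .$$
Also $\mathrm{SSE}_{\mathcal S_F}/n\to_p\sigma^2$ and $dt/n\to0$. As in Theorem 1 of Wang et al. (2009), it follows that, with probability tending to one,
$$\log(\|\mathbb Y-\mathbb X\beta\|^2/n)>\mathrm{BIC}_{\mathcal S_F}\quad\text{whenever }\beta_j=0\text{ for some }j\le d_0. \tag{A.2}$$

We first record the size of the true optimum, for later use.

**Lemma 1.** *Under (C1)–(C4), $n(\mathrm{BIC}_{\mathcal S_T}-\mathrm{BIC}^*)=O_p(1+de^{-\theta t})$ for each $\theta\in(0,1/2)$. If $C>2\kappa^*$, then $\mathcal S_T$ is the unique minimizer with probability tending to one.*

*Proof.* By (A.2), only models $\mathcal S\supset\mathcal S_T$ matter. Suppose $|\mathcal S|=d_0+k$. Then $\mathrm{SSE}_{\mathcal S}/\mathrm{SSE}_{\mathcal S_T}$ is distributed as a product of independent $\mathrm{Beta}\{(n-d_0-i)/2,1/2\}$ variables, $1\le i\le k$. The moment of order $-\theta n$ of each factor tends to $(1-2\theta)^{-1/2}$, uniformly in $i$. Hence
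$$E\sum_{\mathcal S\supsetneq\mathcal S_T}\exp\{\theta n(\mathrm{BIC}_{\mathcal S_T}-\mathrm{BIC}_{\mathcal S})\}\le(1+Ke^{-\theta t})^d-1 .$$
Markov's inequality gives both claims. For the second, take $\theta$ close to $1/2$. ∎

We now construct a search of level 1. Every pseudo-expectation satisfies
$$0\le\tilde Eu_j\le1,\qquad \tilde E\|\mathbb Y-\mathbb X\beta\|^2\ge\|\mathbb Y-\mathbb X\tilde E\beta\|^2 .$$
By the Cauchy–Schwarz inequality, $\tilde Eu_j=0$ implies $\tilde E\beta_j=0$.

For each $m$, branch on $u_1,\dots,u_{d_0}$ in turn, and stop at the first zero. By (A.2), the resulting $d_0$ leaves have bounds at least $\mathrm{BIC}^*$. At the remaining node, $\sum_{j>d_0}\tilde Eu_j=k$, where $k=m-d_0$. If $k<0$, its bound is infinite.

Let $k\ge0$. We have $z_j=0$ for $j\le d_0$. For $j>d_0$,
$$0\le\tilde E(z_ju_j-\hat\kappa b_j)^2=\tilde E(z_j^2u_j-2\hat\kappa z_jb_j+\hat\kappa^2b_j^2).$$
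Fix a small $\alpha>0$. Since $\hat\Sigma\succeq\hat\kappa I$,
$$\tilde EG\le\hat\kappa^{-1}\sum_{j>d_0}z_j^2\,\tilde Eu_j\le(1-2\alpha)kt+R,\qquad R=\sum_{j>d_0}\{z_j^2/\hat\kappa-(1-2\alpha)t\}_+ .$$
If $k\ge R/(\alpha t)$, then $\tilde EG\le(1-\alpha)kt$. By (2.4) and $dt/n\to0$, the bound of the node is then at least $\mathrm{BIC}_{\mathcal S_T}$ for large $n$.

If $k<R/(\alpha t)$, branch on the remaining indicators in turn, until $k$ of them equal one or none is left. This gives at most $(d+1)^k$ leaves. Each is either infeasible or forces $\tilde E\beta$ to be supported on a single model of size $m$. Its bound is therefore at least $\mathrm{BIC}^*$.

It remains to bound $R$. Given $\mathbb X$, the $j$th entry of $\mathbb X^\top\hat{\mathcal E}$ is centered normal with variance at most $n\sigma^2\hat\Sigma_{jj}$. Moreover, $\|\hat{\mathcal E}\|^2/n\to_p\sigma^2$. By (A.1), with probability tending to one,
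$$R\le K\sum_{j>d_0}(\chi_j^2-x)_+,\qquad x=(1-3\alpha)\kappa t,$$
where each $\chi_j^2$ is chi-square with one degree of freedom. The sum is nonzero with probability at most $de^{-x/2}$, and its mean is at most $2de^{-x/2}$.

If $\gamma<0$ and $\alpha$ is small, then $P(R=0)\to1$. The search has $(d+1)(d_0+1)$ leaves, which proves (a). If $\gamma\ge0$, then $P(R\le n^{\gamma+2\alpha C})\to1$ and $\log W_n\le K(\log n+R)$. As $\alpha$ is arbitrary, this proves (b). ∎

### Appendix B. Tools for the Lower Bounds

**Lemma 2.** *For large $w$ and $k\ge w^6$, there is a $w$-regular bipartite multigraph with $k$ vertices on each side, in which any $s\le k/w^6$ vertices span at most $5s/4$ edges.*

*Proof.* Take the union of $w$ independent uniform perfect matchings, and put $s'=\lfloor5s/4\rfloor+1$. A set of $s$ vertices contains at most $ws^2/4$ potential edges, labelled by their matchings. Any $s'$ of these are all present with probability at most $(2/k)^{s'}$. Some set of size $s$ therefore violates the claim with probability at most
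$$(6k/s)^s(2ws/k)^{5s/4}\le(15w^{-1/4})^s .$$
The sum over $s\ge1$ is below one for large $w$. ∎

A *constraint system* has variables $\xi=(\xi_i)_{i\in I}$ with values in a finite set $\Omega$, where $|\Omega|\ge2$. Each constraint $f$ involves a set of distinct variables and carries a distribution $\pi_f$ on their values. It is *satisfied* when these values lie in the support of $\pi_f$. Let $V_f(\xi)$ be the indicator that it is not satisfied. Let $\mathcal F_D$ be the span of the functions that depend on at most $D$ variables. A distribution is *$\ell$-wise uniform* if all its marginals on $\ell$ coordinates are uniform.

The next lemma is the main theorem of Kothari et al. (2017, Section 2 of the arXiv version), with their parameters set to $\tau=\ell+1$, $\zeta=1/2$ and $\mathrm{SMALL}=M$.

**Lemma 3 (Kothari, Mori, O'Donnell and Witmer).** *There is an absolute constant $c_0>0$ with the following property. Let $\ell\in\{2,3\}$ and $2w\le M\le|I|/2$. Suppose that each constraint has between $\ell+1$ and $w$ variables, and that each $\pi_f$ is $\ell$-wise uniform. Suppose also that*
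$$N_3-N_2\le(2\ell+1)N_1/4 \tag{A.3}$$
*for every subgraph of the constraint–variable incidence graph with $N_1\le2M$ constraints, each of degree at least $\ell+1$, with $N_2$ variables and with $N_3$ edges. Then, for $D=\lfloor c_0M\rfloor$, there is a linear functional $E^*$ on $\mathcal F_D$ such that $E^*1=1$, $E^*\phi^2\ge0$ for $\phi\in\mathcal F_{D/2}$, and $E^*V_f=0$ for all $f$.*

Call a function of $\xi$ *admissible* if it depends only on the variables of two constraints, possibly equal, and is nonnegative whenever both are satisfied. Write $\phi\trianglerighteq\psi$ if $\phi-\psi$ is a sum of admissible functions.

The following lemma carries $E^*$ down a search tree. Passing to the smaller subtree is the standard device behind size–degree tradeoffs (Ben-Sasson and Wigderson, 2001; Atserias and Hakoniemi, 2019).

**Lemma 4.** *Let $E^*$ be as in Lemma 3. Let $u_j(\xi)\in\{0,1\}$ and $b_j(\xi)$ each depend on at most $w$ variables. Suppose that, for every $\xi$,*

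- *$u_j=1$ and $b_j=0$ for $j\le d_0$;*
- *$b_j=u_jb_j$ for $j>d_0$, and $\sum_ju_j=m$.*

*Suppose also that $\hat\Sigma\preceq(1+\alpha)\Sigma$, and that*
$$2z^\top b-(1+\alpha)\,b^\top\Sigma b\ \trianglerighteq\ G_0$$
*for a constant $G_0$. Then every search with $4w(r+\log_2L+1)\le D$ has a leaf whose bound is at most $\mathrm{BIC}_{\mathcal S_T}-\{G_0-(m-d_0)t\}/n$.*

*Proof.* Let $\chi\in\mathcal F_{D/2}$ take values in $\{0,1\}$. Then $E^*\chi\ge0$, and the Cauchy–Schwarz inequality gives
$$E^*\chi=0\ \Longrightarrow\ E^*(\chi\phi)=0\quad\text{for all }\phi\in\mathcal F_{D/2}. \tag{A.4}$$

Descend the tree for size $m$, starting with $\chi=1$. At a node that branches on $u_j$, let $\iota\in\{u_j,1-u_j\}$ be the indicator of a child that has at most half of the node's leaves. If $E^*(\chi\iota)>0$, move to that child and replace $\chi$ by $\chi\iota$. Otherwise move to the other child and keep $\chi$.

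There are at most $\log_2L$ moves of the first kind. Hence $\chi$ always depends on at most $w\log_2L$ variables, and $E^*\chi>0$. At the leaf, define
$$\tilde Ep=E^*\{\chi\,p(u(\xi),\beta(\xi))\}/E^*\chi,$$
where $\beta(\xi)$ corresponds to $b(\xi)$ as in (2.4). For $\deg p\le2r$ we have $\chi p\in\mathcal F_{D/2}$.

We check that $\tilde E$ is a pseudo-expectation at this leaf. Positivity follows from $\chi p^2=(\chi p)^2$. The equations (2.3) hold for every $\xi$. A move of the first kind imposes $1-\iota=0$, and $\chi(1-\iota)$ vanishes identically. A move of the second kind imposes $\iota=0$. If $\chi'$ was the indicator at that time, then $E^*(\chi'\iota)=0$ and $\chi\iota p=(\chi'\iota)(\chi p)$. So (A.4) gives $\tilde E(\iota p)=0$.

Now let $\phi$ be admissible for the constraints $f$ and $f'$. For a large enough number $K'$, the function $\chi\{\phi+K'(V_f+V_{f'})\}$ is nonnegative. It is therefore the square of a function of at most $w(\log_2L+2)$ variables. By (A.4), $E^*(\chi V_f)=E^*(\chi V_{f'})=0$, and so $E^*(\chi\phi)\ge0$.

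Finally, $b^\top\{(1+\alpha)\Sigma-\hat\Sigma\}b$ is a sum of squares. Thus $\tilde EG\ge G_0$. The claim follows from (2.4) and $\log(1-x)\le-x$. ∎

**The designs.** Both lower bounds use factor models on the graph of Lemma 2. Let $E(v)$ be the set of edges at vertex $v$. Each vertex receives a group of irrelevant predictors. A predictor $j$ in the group of $v$ has a sign vector $s_j\in\{\pm1\}^{E(v)}$, extended by zero to the other edges. It is defined by
$$X_j=\sqrt{1-\kappa}\;a_j^\top Z+\sqrt\kappa\;\eta_j,\qquad a_j=s_j/\sqrt w .$$
The factors $Z_e$, the terms $\eta_j$ and all ungrouped predictors are independent standard normal variables.

Let $A$ have columns $a_j$. On the grouped predictors, $\Sigma=\kappa I+(1-\kappa)A^\top A$, so $\Sigma$ has unit diagonal and satisfies (C2). The residual $\hat{\mathcal E}$ is independent of the sampled values of $Z$ and $\eta$. Hence
$$z_j=\sqrt{1-\kappa}\;a_j^\top F+\sqrt\kappa\;g_j, \tag{A.5}$$
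where all $F_e$ and $g_j$ are independent standard normal variables.

### Appendix C. Proof of Theorem 2

It suffices to construct one sequence of designs for each fixed $\delta\in(0,\gamma)$. The conclusion for one $\delta$ implies it for all smaller values, so a diagonal argument then gives a single sequence. The limit in the theorem follows from this and Theorem 1(b).

Choose $\delta'$ and $\rho$ such that
$$\max(\delta,\ \kappa^*-C/2)<\delta'<\gamma,\qquad \kappa C/2<\rho<\kappa^*-\delta'.$$
Then choose $\alpha\in(0,1/4)$ so small that
$$(1+2\alpha)\rho<\kappa^*-\delta',\qquad C':=\frac{2\rho(1-2\alpha)^2}{(1+\alpha)(\kappa+2\alpha)}>C. \tag{A.6}$$
Put
$$k=\lceil n^{\delta'}\rceil,\qquad w=\lceil\log^4n\rceil,\qquad \zeta=(2\rho\log n)^{1/2},\qquad \zeta_1=\sqrt{1-\kappa}\,\zeta .$$
Give each of the $2k$ vertices $B=\lfloor d/(4k)\rfloor$ predictors, with independent uniform sign vectors. We compute probabilities jointly over the signs and the data. By Fubini's theorem, the conclusion then holds for some deterministic choice of signs.

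The plan is to select one high-scoring predictor per vertex, so that the two loadings on most edges cancel. We show that this requirement defines a constraint system covered by Lemma 3. Placing the variables on the edges of a graph follows the Tseitin systems used by Grigoriev (2001).

*Step 1. (Encoding the cancellation.)* With probability tending to one,
$$\max_e|F_e|\le2\sqrt{\log n},\qquad \max_v\Big|w^{-1}\sum_{e\in E(v)}F_e^2-1\Big|\le w^{-1/4}.$$
Condition on such an $F$. Let $\mu_e$ be $\zeta_1F_e/\sqrt w$, rounded toward zero to a multiple of $1/w$. Then $\max_e|\mu_e|\to0$, and $\sum_{e\in E(v)}\mu_e^2=\{1+o(1)\}\zeta_1^2$ uniformly in $v$.

Give each edge $e$ a variable $\xi_e$ in an alphabet $\Omega$ of size $2w$. If $e$ joins $v$ and $v'$, define maps $h_{ev},h_{ev'}:\Omega\to\{\pm1\}$ as follows. On $2w|\mu_e|$ symbols, called *bad* for $e$, both maps equal $\mathrm{sgn}(\mu_e)$. On half of the other symbols the pair equals $(1,-1)$, and on the rest it equals $(-1,1)$. Both maps then have mean $\mu_e$ under the uniform law, and they cancel unless the symbol is bad.

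Fix a vertex $v$. In this step and the next, $\xi$ ranges over $\Omega^{E(v)}$, with uniform law $P_0$ and expectation $E_0$. The vector $h_v(\xi)=(h_{ev}(\xi_e))_{e\in E(v)}$ satisfies
$$P_0(h_v=s)=2^{-w}\Lambda(s),\qquad \Lambda(s)=\prod_{e\in E(v)}(1+\mu_es_e).$$
Call $\xi$ *typical* if it contains at most $\alpha w$ bad symbols and
$$\Big|\sum_{e\in E(v)}\mu_eh_{ev}(\xi_e)-\zeta_1^2\Big|\le\alpha\zeta_1^2 .$$
By Hoeffding's inequality, $P_0(\xi\text{ is not typical})\le n^{-c}$.

Let $s=h_v(\xi)$ for a typical $\xi$. We use $\log(1+x)\le x-x^2/2+x^3/3$, and note that the rounding errors at $v$ sum to at most one. For large $n$ this gives
$$\log\Lambda(s)\le\{1/2+\alpha+o(1)\}\zeta_1^2,\qquad s^\top F/\sqrt w\ge(1-2\alpha)\zeta_1. \tag{A.7}$$

Say that a predictor $j$ of the group *realizes* $\xi$ if $\xi$ is typical, $s_j=h_v(\xi)$, and $g_j\ge\sqrt\kappa\,\zeta$. By (A.5) and (A.7), such a predictor has
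$$z_j\ge(1-2\alpha)\zeta. \tag{A.8}$$

*Step 2. (The realized points support a pairwise uniform law.)* Austrin and Håstad (2011) showed that random subsets of a product space support pairwise uniform laws. We need a version for the points selected by the regression noise.

Let $p=P(g_j\ge\sqrt\kappa\,\zeta)=\exp[-\{1+o(1)\}\kappa\zeta^2/2]$, and define
$$\omega(\xi)=\frac{2^w}{pB}\,\#\{j:\ j\text{ realizes }\xi\}.$$
For a fixed function $\phi$ with $|\phi|\le1$, the quantity $E_0(\omega\phi)$ is the average of the $B$ independent and identically distributed variables
$$T_j=2^wp^{-1}E_0\big[\phi(\xi)\,1\{j\text{ realizes }\xi\}\big].$$
Their mean is $E_0(\phi\,1\{\xi\text{ typical}\})$, and $E|T_j|\le1$. By (A.6) and (A.7),
$$|T_j|\le n^{(1+2\alpha)\rho+o(1)}\le Bn^{-c}.$$
Hence also $\mathrm{var}(T_j)\le Bn^{-c}$. Bernstein's inequality shows that, except with probability $\exp(-n^c)$,
$$|E_0(\omega\phi)-E_0\phi|\le n^{-c}. \tag{A.9}$$

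The span of the functions of at most two coordinates has an orthonormal basis $\psi_1=1,\psi_2,\dots$, each member of which depends on at most two coordinates. There are at most $4w^4$ members, and each is bounded by $2w$. Apply (A.9) to all products $\psi_i\psi_{i'}/(2w)^2$, at all vertices. With probability tending to one, the matrix
$$\Gamma=\big(E_0(\omega\psi_i\psi_{i'})\big)_{i,i'}$$
is entrywise within $n^{-c}$ of the identity at every vertex.

Because $w$ grows only as a power of $\log n$, the matrix $\Gamma$ is invertible, and $\psi=\sum_i(\Gamma^{-1})_{i1}\psi_i$ equals $1+o(1)$ uniformly. So $\omega\psi\ge0$, and
$$E_0(\omega\psi\,\psi_i)=1\{i=1\}=E_0\psi_i\quad\text{for every }i.$$
Thus $\omega\psi$ is the density of a pairwise uniform law $\pi_v$, and $\pi_v$ is supported on realized points.

*Step 3. (The constraint system.)* Take the edges as variables and the vertices as constraints, with laws $\pi_v$. Every variable occurs in exactly two constraints. In (A.3), therefore, $N_3-N_2$ is at most the number of graph edges spanned by $N_1$ vertices. By Lemma 2, this is at most $5N_1/4$ when $N_1\le k/w^6$. So Lemma 3 applies with $\ell=2$ and $M=\lfloor k/(2w^6)\rfloor$.

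For each $v$, let $j(v)$ be the first predictor of its group that realizes $(\xi_e)_{e\in E(v)}$. If there is none, let $j(v)$ be the first predictor of the group. Set $u_j=1$ on $\mathcal S_T$ and on these $2k$ predictors. Set $b_{j(v)}=\lambda$ for a constant $\lambda>0$. All other coordinates of $u$ and $b$ are zero.

By (A.8) and Step 1, the following functions are admissible:
$$z_{j(v)}-(1-2\alpha)\zeta,\qquad \frac{4\lambda^2}{w}1\{\xi_e\text{ bad}\}-(Ab)_e^2,\qquad \alpha w-\sum_{e\in E(v)}1\{\xi_e\text{ bad}\}.$$
Summing over vertices and edges gives
$$z^\top b\ \trianglerighteq\ 2k\lambda(1-2\alpha)\zeta,\qquad 4k\alpha\lambda^2\ \trianglerighteq\ \|Ab\|^2 .$$
Since $b^\top\Sigma b=2k\kappa\lambda^2+(1-\kappa)\|Ab\|^2$, we obtain
$$2z^\top b-(1+\alpha)b^\top\Sigma b\ \trianglerighteq\ 2k\{2\lambda(1-2\alpha)\zeta-(1+\alpha)(\kappa+2\alpha)\lambda^2\}.$$
The best choice of $\lambda$ makes the right side equal to $G_0=2kC'\log n$.

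*Step 4. (Conclusion.)* A search with work at most $\exp(n^\delta)$ has $r+\log_2L\le2n^\delta$, whereas $D/w=n^{\delta'-o(1)}$. By (A.1) and Lemma 4, it has a leaf whose bound is at most
$$\mathrm{BIC}_{\mathcal S_T}-2k(C'-C_n)\log n/n .$$
Since $\delta'>\max(0,\kappa^*-C/2)$, Lemma 1 with $\theta$ close to $1/2$ gives $n(\mathrm{BIC}_{\mathcal S_T}-\mathrm{BIC}^*)=o_p(k)$. As $C'>C$, the bound of this leaf is below $\mathrm{BIC}^*-n^{\delta-1}$ with probability tending to one. None of the events used depends on the search. ∎

### Appendix D. Proof of Theorem 3

Let $w$ be the largest power of two with $4w^{10}\le d$, and put $k=w^9$. In the graph of Lemma 2, two vertices span at most two edges, and three vertices span at most three. Every vertex therefore has at least $w-1$ distinct neighbors.

Give each vertex $w$ predictors, whose sign vectors are the rows of a Hadamard matrix. The vectors $a_j$ on either side of the graph then form an orthonormal basis of the factor space, so $AA^\top=2I$. It follows that the eigenvalues of $\Sigma$ belong to $\{\kappa,1,2-\kappa\}$. Its off-diagonal entries are at most $2/w$ in absolute value. Within each group, the scores $z_j$ are independent standard normal variables.

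Fix a small $\alpha>0$ and an even integer $q>4/\alpha^2$. Put $\zeta^2=2(1-\alpha)\log w$. For a right vertex $v$, let $J_v$ be the set of its $\lceil\alpha^2w/4\rceil$ predictors with the largest $|z_j|$. By binomial tail bounds, the following hold with probability tending to one:

- every left group contains $q$ predictors with $z_j\ge\zeta$;
- in every right group, $|z_j|\le\alpha\zeta$ outside $J_v$.

*Step 1. (The variables.)* Each left vertex has a variable in $\Omega=\{1,\dots,q\}$, which selects one of its $q$ high-scoring predictors. For an edge $e$ at this vertex, let $s_e(x)$ be the sign on $e$ of the predictor selected by $x\in\Omega$. Let $\mu_e$ be the mean of $s_e$ over $\Omega$. By orthogonality, the average of $\mu_e^2$ over the edges at the vertex is $1/q$.

Flip $q|\mu_e|/2$ of the majority values of $s_e$, chosen at random and independently across edges. This gives a map $h_e:\Omega\to\{\pm1\}$ with mean zero. For each $x$, the expected number of flipped edges is at most $\sum_e|\mu_e|\le w/\sqrt q$. By Hoeffding's inequality, we can fix the flips so that, for every $x$, the values $h_e(x)$ and $s_e(x)$ differ on at most $\alpha w$ edges.

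*Step 2. (The constraints.)* For a right vertex $v$, generate $y\in\{\pm1\}^{E(v)}$ as follows. Independently and uniformly, choose predictors $i\notin J_v$ and $j\in J_v$ from its group, and two signs $\varsigma$ and $\varsigma'$. Start from $y=\varsigma s_i$. With probability $p$, overwrite a uniformly chosen set of $\lfloor\alpha w\rfloor$ coordinates by those of $\varsigma's_j$.

All odd moments of $y$ vanish by symmetry. For $e\ne e'$, let $p_0$ be the probability that neither coordinate is overwritten, and $p_2$ the probability that both are. Then
$$E(y_ey_{e'})=\frac{p_0}{w-|J_v|}\sum_{i\notin J_v}s_{ie}s_{ie'}+\frac{p_2}{|J_v|}\sum_{j\in J_v}s_{je}s_{je'} .$$
At $p=0$ the first coefficient is the larger. At $p=1$ the second is the larger for large $w$, since it is asymptotic to $4/w$. For some $p$ the two are equal, and then $E(y_ey_{e'})=0$ by orthogonality of the Hadamard columns. With this $p$, the law of $y$ is 3-wise uniform.

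Keep one edge $e$ from $v$ to each distinct neighbor. Given $y$, draw the neighbors' variables independently and uniformly from $h_e^{-1}(y_e)$. The resulting law $\pi_v$ is 3-wise uniform, because each $h_e$ has mean zero.

We verify (A.3) with $\ell=3$ and $M=w^2/4$. A subgraph with $N_1\le2M$ constraints has at most $2M(w+1)\le k/w^6$ vertices. Deleting its variables of degree one does not change $N_3-N_2$. After this deletion, Lemma 2 gives
$$2N_2\le N_3\le5(N_1+N_2)/4 .$$
Hence $N_2\le5N_1/3$, and $N_3-N_2\le5N_1/3<7N_1/4$. So Lemma 3 applies, with $D\ge cw^2$.

*Step 3. (Conclusion.)* At each left vertex, set $b_j=\lambda>0$ for the selected predictor. Below, $h_e$ and $s_e$ are evaluated at the variable of the left endpoint of $e$.

Suppose the constraint at a right vertex $v$ is satisfied. Then $(h_e)_{e\in E(v)}$ differs in at most $\alpha w+1$ places from some $\varsigma s_i$ with $i\notin J_v$. Select the first such pair $(i,\varsigma)$, and set $b_i=-\varsigma\lambda$. If the constraint is not satisfied, use a fixed pair. Set $u_j=1$ on $\mathcal S_T$ and on the $2k$ selected predictors. All other coordinates of $u$ and $b$ are zero.

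For every edge $e$, with $(i,\varsigma)$ the pair chosen at its right endpoint,
$$(Ab)_e^2\le\frac{4\lambda^2}{w}\big(1\{s_e\ne h_e\}+1\{h_e\ne\varsigma s_{ie}\}\big).$$
Both sides depend only on the variables of that endpoint. Sum the first indicators by left vertices and the second by right vertices. For large $w$, this gives $10k\alpha\lambda^2\trianglerighteq\|Ab\|^2$. The bounds on the scores give $z^\top b\trianglerighteq k\lambda(1-\alpha)\zeta$.

Optimizing over $\lambda$, we may apply Lemma 4 with
$$G_0=2k\,\frac{(1-\alpha)^2\zeta^2}{4(1+\alpha)(\kappa+5\alpha)}.$$
We have $\log w/\log n\to\kappa^*/10$. Hence the limit of $G_0/(2k\log n)$ approaches $\kappa^*/(20\kappa)>C$ as $\alpha\to0$. For small $\alpha$ and large $n$, it follows that $G_0>2kt$.

With probability tending to one, every search with $4w(r+\log_2L+1)\le D$ therefore has a leaf whose bound is below $\mathrm{BIC}_{\mathcal S_T}$. Since $C>2\kappa^*$, Lemma 1 gives $P(\mathrm{BIC}_{\mathcal S_T}=\mathrm{BIC}^*)\to1$. Every certificate then has $r+\log_2L\ge cw$, and so $\log W_n\ge cd^{1/10}$. ∎
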